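# Exact Tensor Prediction, Local Pseudorandom Generators and Low-Noise Random XOR

Claude

*Autonomous unpublished manuscript*

## Abstract

The evidence that tensor prediction is hard comes from random XOR equations with noise. Without the noise, these equations are solved by Gaussian elimination. We show that noise of inverse-polynomial rate can be removed by a reduction, at the price of a larger constant arity. For $n^{1+\Omega(1)}\le m\le n^{O(1)}$, the reduction turns $O(m)$ noisy $k$-XOR equations on $n$ variables into $m$ *exact* evaluations of a fixed, specially designed predicate at *uniformly random* tuples, up to statistical distance $o(1)$.

Assume that sparse learning parity with noise is hard for some constant sparsity, $n^{1+\epsilon}$ samples and noise rate $n^{-\delta}$. Then Goldreich's generator with our predicate is pseudorandom with polynomial stretch and inverse-polynomial advantage. By a theorem of Applebaum and Kachlon, there are then pseudorandom generators in $\mathrm{NC}^0$ with every polynomial stretch and negligible advantage. Under the same assumption, predicting a tensor of constant rank and large constant order from exact entries has a polynomial gap between its statistical and computational sample complexity.

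## 1 Introduction

Barak and Moitra [10] showed that a low-rank $n\times n\times n$ tensor with flat factors can be predicted in polynomial time from $\tilde O(n^{3/2})$ noisy entries, while $\tilde O(n)$ entries suffice with unlimited time. They tied this gap to random 3-XOR and conjectured that no efficient algorithm closes it.

The hard instance behind this conjecture is a rank-one sign tensor with some entries flipped. The flips are essential, since otherwise the observations are linear equations over $\mathbb F_2$. This instance therefore says nothing about tensors that have exactly low rank (see the discussion in [18]).

The same divide appears in cryptography. On one side is the hardness of noisy sparse equations, known as *sparse LPN* [1, 4, 14]. On the other is Goldreich's proposal [15] to apply a nonlinear predicate to random tuples of secret bits, with no noise. The latter is the main candidate for a pseudorandom generator with polynomial stretch in $\mathrm{NC}^0$, meaning that each output bit depends on a constant number of seed bits. Such generators are used for secure computation with constant overhead [16], obfuscation [17] and hardness of learning [13]. To our knowledge, all previous constructions assume the hardness of some noiseless local function.

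We show that hardness on the first side, at inverse-polynomial noise, implies hardness on the second.

### 1.1 Noisy and Exact Observations

Let $[n]^{(d)}$ be the set of ordered $d$-tuples of distinct elements of $[n]$. For $x\in\mathbb F_2^n$ and $I=(i_1,\dots,i_d)$, write $x_I=(x_{i_1},\dots,x_{i_d})$. We use three distributions on labeled tuples.

- $\mathcal X_{x,\eta}$ is the law of $(I,\ x_{i_1}+\dots+x_{i_k}+u)$, where $I$ is uniform in $[n]^{(k)}$ and $u$ is an independent Bernoulli$(\eta)$ bit.
- For a predicate $P:\mathbb F_2^d\to\mathbb F_2$, $\mathcal P_x$ is the law of $(I,P(x_I))$, where $I$ is uniform in $[n]^{(d)}$.
- $\mathcal U_d$ is the law of a uniform tuple in $[n]^{(d)}$ with an independent uniform label.

Drawing $m$ samples from $\mathcal P_x$ is the same as running Goldreich's generator with seed $x$ on a random hypergraph.

**Assumption $\mathrm{LPN}(k,s,\delta)$.** Let $\eta=1/\lceil n^\delta\rceil$ and let $x$ be uniform. For all large $n$, every polynomial-size circuit family has advantage at most $1/2$ in distinguishing $\lceil n^s\rceil$ samples of $\mathcal X_{x,\eta}$ from as many samples of $\mathcal U_k$.

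This is the standard sparse LPN assumption. It is conjectured to hold whenever $1<s<k/2$ and $\delta>0$ is small enough [4, 14, 19]. Except in Corollary 1.5, we need it for just one triple with $k\ge3$, $s>1$ and $\delta>0$. It is a stronger type of assumption than Conjecture 1 of [10], which concerns strong refutation.

### 1.2 Our Results

#### 1.2.1 The Reduction

Our main theorem is unconditional. A predicate is *balanced* if it takes each value on half of its inputs.

**Theorem 1.1** (Main theorem). *For all integers $k\ge3$ and $R\ge1$ there are a balanced predicate $P$ of arity $d=(kR)^{O(1)}$, a constant $C$ and a randomized polynomial-time algorithm with the following property. The algorithm is given $n\ge C$, a rational $\eta\in[0,1/C]$ and $Cm$ labeled $k$-tuples, and it outputs $m$ labeled $d$-tuples. Let*
$$\tau=Cm\,\eta^{R+1}+3n\,e^{-m/n}.$$

*(a) For every $x$, if the inputs are independent samples of $\mathcal X_{x,\eta}$, then the output is within statistical distance $\tau$ of $m$ independent samples of $\mathcal P_x$.*

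*(b) If the inputs are independent samples of $\mathcal U_k$, then the output is within statistical distance $\tau$ of $m$ independent samples of $\mathcal U_d$.*

*For $k=3$ and $R=1$ one can take $d=384$.*

When $\eta\le n^{-\delta}$ and $n^{1+\Omega(1)}\le m\le n^{O(1)}$, a constant $R$ makes $\tau=o(1)$. The input may then contain polynomially many wrong labels, while with high probability the output contains none. The secret is unchanged, so the reduction also applies to the task of recovering $x$.

#### 1.2.2 Lower Bounds

**Theorem 1.2.** *Assume $\mathrm{LPN}(k,s,\delta)$ for some $k\ge3$, $s>1$ and $\delta>0$. There is a predicate $P$ of constant arity $d$ such that the following holds for every $s'\in(1,s)$. For all large $n$, every polynomial-size circuit family has advantage at most $n^{-(s-s')/3}$ in distinguishing $\lceil n^{s'}\rceil$ samples of $\mathcal P_x$, with $x$ uniform, from as many samples of $\mathcal U_d$.*

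**Corollary 1.3.** *Under the same assumption, for every $c>1$ there is an efficiently samplable ensemble of constant-locality pseudorandom generators that stretch $n$ bits to $n^c$ bits with negligible distinguishing advantage.*

For tensors we use the error measure of [10], so $\mathrm{err}(X)$ is the average of $|X_I-T_I|$ over all entries. We scale $T$ to have entries $\pm1$. The trivial hypothesis $X=0$ then has error $1$.

**Theorem 1.4.** *Under the same assumption, there are constants $d,r$ and a distribution on sign tensors $T$ of order $d$ and side $N$ with the following properties.*

*(a) Each $T$ is a linear combination of at most $r$ rank-one tensors with $\pm1$ factors, with coefficients in $[-1,1]$.*

*(b) For every constant $\gamma>0$, an inefficient algorithm achieves error $\gamma$ with high probability from $O(N)$ independent, uniformly random, exact entries.*

*(c) For every $s'<s$, every polynomial-time algorithm given $N^{s'}$ such entries has expected error at least $1-o(1)$.*

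### 1.3 Tradeoffs via Reductions?

Barak and Moitra raised the possibility of deriving many tradeoffs between time and data from a single assumption. The obstacle they noted is that reductions rarely output a natural distribution. Theorem 1.1 outputs uniformly random tuples with exact labels, so it composes with reductions that start from Goldreich's generator.

For example, Daniely and Vardi [13] assume that for every $s>1$ some predicate of constant arity makes Goldreich's generator with $n^s$ outputs pseudorandom with advantage at most $1/3$. Theorem 1.2 immediately gives the following.

**Corollary 1.5.** *Suppose that for every $s>1$ there are $k\ge3$ and $\delta>0$ such that $\mathrm{LPN}(k,s,\delta)$ holds. Then the assumption of [13] holds.*

Their lower bounds therefore follow from this form of sparse LPN. These include the hardness of learning depth-3 Boolean circuits under the uniform distribution and depth-3 ReLU networks under the Gaussian distribution.

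### 1.4 Further Related Work

Applebaum, Ishai and Kushilevitz [5] built generators in $\mathrm{NC}^0$ with *linear* stretch from sparse LPN. Applebaum [3] obtained polynomial stretch from the one-wayness of random local functions, and Applebaum and Kachlon [6] showed how to make the advantage negligible.

The closest works are those of Ragavan, Vafa and Vaikuntanathan [19] and of Bui, Couteau and Melissas [12]. They obtain polynomial stretch from low-noise sparse LPN by allowing a *structured seed*, which stores a compressed description of the noise. This suffices for several applications. Our seed is uniform and our hypergraph is uniformly random.

Recent reductions relate noisy equations of different sparsities and densities [8, 11], and [8] deduces hardness of noisy tensor completion. For learning with errors, noise can be removed by rounding [9], but this uses a large modulus.

We use two existing ideas. One is a four-bit function of Ambainis [2] whose block sensitivity exceeds its sensitivity at every input. The other is adding equations that share a variable, which is the resolution step of [10]. Equations containing a prescribed variable also appear in the key-dependent security argument of [14].

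## 2 Connections Between Noisy XOR and Exact Prediction

Our predicate has the form $P=F\circ Z$. The map $Z$ splits its input into $t$ groups and returns the parity of each group, and $F$ is a function on $\mathbb F_2^t$.

The obvious reduction concatenates noisy equations into a tuple $I$, uses their labels to estimate $Z(x_I)$, and applies $F$ to the estimate. This gives wrong labels near the boundary between $F^{-1}(0)$ and $F^{-1}(1)$. If we discard the samples near the boundary, the remaining tuples are no longer uniform.

Instead we *first* guess a value $z$ for $Z(x_I)$. We then assemble $I$ from noisy equations in a way that depends on $z$, and keep the sample only if the estimate equals $z$. The assembly ensures that a few errors can move the true value away from $z$, but never across the boundary. The output does not record how $I$ was assembled.

The tool for this is that an error can be copied without being detected. Suppose that $y=x_a+x_b+x_c+u$. Take three further equations that start with $a$, $b$ and $c$ respectively, and add all four. The result estimates the parity of six new variables, and its error includes the same bit $u$. So an error that would change $F$ can be made to flip other coordinates too, and we choose these to restore $F$.

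Copying takes room, because each dangerous equation needs its own set of coordinates. Hence we need a function that has, at every input, few dangerous coordinates and many disjoint sets whose flip changes its value. Ambainis's function supplies this.

## 3 Layouts

Fix $k\ge3$ and $F:\mathbb F_2^t\to\mathbb F_2$, and let $d=tk(k-1)$. We call the elements of $[d]$ *positions* and the elements of $[t]$ *coordinates*. Each coordinate owns $k(k-1)$ positions.

For $a\in\mathbb F_2^d$ and a set or tuple $E$ of positions, let $a(E)=\sum_{j\in E}a_j$. Let $Z_q(a)$ be the sum of $a$ over the positions owned by $q$, and put $P=F\circ Z$. The linear map $Z$ is onto, so $P$ is balanced whenever $F$ is.

**Definition 3.1.** A *layout* consists of ordered $k$-tuples $E_1,\dots,E_M$ of distinct positions, called *slots*, and vectors $v_1,\dots,v_M\in\mathbb F_2^t$. Each slot is declared *free* or *anchored*, and we require:

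(a) The first position of every anchored slot lies in a free slot.

(b) The free slots, together with the anchored slots stripped of their first positions, partition $[d]$.

(c) $Z(a)=\sum_{\ell}a(E_\ell)\,v_\ell$ for every $a\in\mathbb F_2^d$.

Each slot will hold one noisy equation, and $v_\ell$ is the effect of an error in that equation. By (b) we have $M\le d$. By (c) the vectors $v_\ell$ span $\mathbb F_2^t$.

**Definition 3.2.** A layout is *$R$-safe at $z$* if $F\big(z+\sum_{\ell\in U}v_\ell\big)=F(z)$ for every $U\subseteq[M]$ with $|U|\le R$.

Since the $v_\ell$ span, a single layout can be 1-safe at every point only if $F$ is constant. The layout must therefore depend on $z$.

The next lemma formalizes the copying of errors. Write $e_q$ for a unit vector and $\mathbf 1_H$ for the indicator vector of $H$.

**Lemma 3.3.** *Let $Q\subseteq[t]$. Split the positions of each $q\in Q$ into $k-1$ slots, and call these slots guarded. Suppose that the guarded slots $E$ are assigned pairwise disjoint sets $H(E)\subseteq[t]\setminus Q$. Then the guarded slots extend to a layout in which:*

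- *a guarded slot $E$ of coordinate $q$ has vector $e_q+\mathbf 1_{H(E)}$, and*
- *every other slot has vector $e_q$ for some $q\notin Q$.*

*Proof.* Declare the guarded slots free. If $q$ lies neither in $Q$ nor in any $H(E)$, split its positions into $k-1$ free slots with vector $e_q$.

If $q\in H(E)$ with $E=(j_1,\dots,j_k)$, split the positions of $q$ into $k$ groups of size $k-1$. Put $j_i$ in front of the $i$th group. This gives $k$ anchored slots, each of which gets vector $e_q$.

Conditions (a) and (b) hold by construction. We check (c) one coordinate at a time. If $q$ is in no $H(E)$, then the slots whose vectors are nonzero at $q$ partition the positions of $q$. If $q\in H(E)$, then its anchored slots contribute $Z_q(a)+a(E)$, and the slot $E$ contributes $a(E)$. The total is $Z_q(a)$ in both cases. ∎

## 4 From Safe Layouts to Exact Samples

**Proposition 4.1.** *Suppose that $F$ is balanced and has an $R$-safe layout at every $z\in\mathbb F_2^t$. Then the algorithm described in Theorem 1.1 exists for $P=F\circ Z$, with $C=2^{t+4}d^{R+1}$.*

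Fix an $R$-safe layout for each $z$, with slots $E^z_\ell$ and vectors $v^z_\ell$. Define a row-stochastic matrix
$$K(z,w)=\Pr\Big[z+\sum_\ell u_\ell v^z_\ell=w\Big],$$
where the $u_\ell$ are independent Bernoulli$(\eta)$ bits. By a union bound, their Hamming weight satisfies
$$\Pr[\,|u|>R\,]\le(d\eta)^{R+1}.\tag{1}$$

Guessing $z$ uniformly could bias each output tuple by about $\eta$, which is too much for $m$ samples. We correct the distribution of the guess so that the bias vanishes.

**Claim 4.2.** *There is a probability distribution $\mu$ on $\mathbb F_2^t$ such that $\sum_z\mu(z)K(z,w)=2^{-t}$ for every $w$.*

*Proof.* We have $K(z,z)\ge1-d\eta$, so every row of $\mathrm{Id}-K$ has $\ell_1$ norm at most $2d\eta\le1/2$. Let $\pi$ be the uniform distribution, written as a row vector, and set
$$\mu=\pi K^{-1}=\sum_{j\ge0}\pi(\mathrm{Id}-K)^j.$$
Then $\|\mu-\pi\|_1\le4d\eta\le2^{-t}$, so $\mu$ is nonnegative. Its entries sum to one because $\mu K=\pi$ and $K$ is stochastic. ∎

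The distribution $\mu$ does not depend on $x$, and it is found by solving a linear system of constant size. We allow coins of rational bias. Simulating them with fair coins costs only an exponentially small error.

**The algorithm.** Sort the input samples into $n$ buckets according to their first variable. One *attempt* proceeds as follows.

1. Draw $z\sim\mu$ and take its layout.
2. For each free slot, choose $i\in[n]$ uniformly and take the next unused sample from bucket $i$. Write its variables into the slot.
3. For each anchored slot, let $i$ be the variable already written in its first position. Take the next unused sample from bucket $i$, and write its other $k-1$ variables into the rest of the slot.
4. The positions now hold a tuple $I\in[n]^d$. Abort if its entries are not distinct. Otherwise continue with probability $1/(2c_z)$, where $c_z$ is defined below.
5. Let $y_\ell$ be the label of the sample in slot $\ell$. If $\sum_\ell y_\ell v^z_\ell=z$, output $(I,F(z))$. Otherwise abort.

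If the layout has $M$ slots, of which $f$ are free, we set
$$c_z=\frac{|[n]^{(d)}|}{n^{f}\,\big((n-1)\cdots(n-k+1)\big)^{M}}.$$
Since $f+(k-1)M=d$ and $n\ge d^2$, we have $c_z\ge|[n]^{(d)}|/n^d\ge1/2$.

The algorithm makes $A=2^{t+2}m$ attempts and returns the first $m$ outputs. If a bucket runs out or there are too few outputs, it returns an arbitrary value.

We first analyze an *ideal process*. In it, bucket $i$ is an infinite sequence of independent samples conditioned on having first variable $i$. The attempts are then independent and identically distributed.

**Lemma 4.3.** *In the ideal process, an attempt produces an output with probability $2^{-t-1}$. Conditioned on this, the output is within distance $2^t(d\eta)^{R+1}$ of $\mathcal P_x$ if the samples come from $\mathcal X_{x,\eta}$. It is within the same distance of $\mathcal U_d$ if they come from $\mathcal U_k$.*

*Proof.* Given $z$, steps 2 and 3 produce each $I\in[n]^{(d)}$ with probability $c_z/|[n]^{(d)}|$. So the attempt reaches step 5 with probability $1/2$, whatever $z$ is. Condition on this event. Then $z\sim\mu$, and $I$ is uniform and independent of $z$.

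Suppose that the samples come from $\mathcal X_{x,\eta}$. Then $y_\ell=x_I(E^z_\ell)+u_\ell$, where the $u_\ell$ are independent Bernoulli$(\eta)$ bits given $z$ and $I$. By Definition 3.1(c), step 5 accepts exactly when
$$Z(x_I)=z+\sum_\ell u_\ell v_\ell^z.\tag{2}$$
Given $I$, this has probability $\sum_z\mu(z)K(z,Z(x_I))=2^{-t}$. Hence the accepted tuple is exactly uniform.

If (2) holds and $|u|\le R$, then safety gives $F(z)=F(Z(x_I))=P(x_I)$. By (1), the label is therefore wrong with probability at most $2^t(d\eta)^{R+1}$, conditioned on acceptance.

Now suppose that the samples come from $\mathcal U_k$. The $v^z_\ell$ span, so $\sum_\ell y_\ell v^z_\ell$ is uniform given $z$ and $I$. Step 5 thus accepts with probability $2^{-t}$, independently of $z$ and $I$. The output is a uniform tuple with an independent label $F(z)$, where $z\sim\mu$.

To bound the bias of this label, draw $w$ from $K(z,\cdot)$. By Claim 4.2, $w$ is uniform, so $F(w)$ is a uniform bit. By safety and (1), $F(w)=F(z)$ except with probability $(d\eta)^{R+1}$. ∎

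*Proof of Proposition 4.1.* Use the first $4dA\le Cm$ input samples. Given the bucket sizes, the contents of the buckets are independent samples with the prescribed first variables. We can therefore extend the buckets to infinite ones, which couples the algorithm with the ideal process.

By Lemma 4.3, the first $m$ outputs of the ideal process are within distance $m2^t(d\eta)^{R+1}\le Cm\eta^{R+1}$ of the target. The algorithm returns these outputs unless one of the following three events occurs. We bound each by the Chernoff inequality.

- *Fewer than $m$ of the $A$ attempts produce an output.* The expected number is $2m$, so this has probability at most $e^{-m/4}$.
- *Some bucket receives more than $2dA/n$ requests.* An attempt makes at most $d$ requests, and each is marginally uniform on $[n]$. So the number of requests to one bucket, divided by $d$, is a sum of independent variables in $[0,1]$ with total mean at most $A/n$. The event has probability at most $ne^{-A/(3n)}$.
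- *Some bucket holds fewer than $2dA/n$ samples.* Each bucket has expected size $4dA/n$, so this has probability at most $ne^{-dA/(2n)}$.

Since $A\ge4m$ and $n\ge4$, the three probabilities sum to at most $3ne^{-m/n}$. ∎

## 5 Sensitivity and Block Sensitivity

It remains to find a function with safe layouts. Let $S:\mathbb F_2^4\to\mathbb F_2$ equal one on the eight sorted strings
$$0000,\ 0001,\ 0011,\ 0111,\ 1111,\ 1110,\ 1100,\ 1000,$$
and zero elsewhere. Up to relabeling, this is the function of Ambainis [2].

**Claim 5.1.** *At every input of $S$, the four coordinates can be named $a,b,c,e$ so that:*

- *flipping $\{b\}$, $\{c\}$ or $\{a,e\}$ changes the value, and*
- *flipping $\{a\}$, $\{e\}$, $\{a,b\}$ or $\{c,e\}$ does not.*

*Proof.* The map $(w_1,w_2,w_3,w_4)\mapsto(w_2,w_3,w_4,1+w_1)$ is a symmetry of the cube with two orbits of size eight. The orbit of $0000$ is $S^{-1}(1)$, and the orbit of $0101$ is $S^{-1}(0)$. It is therefore enough to check these two inputs. At both, the claim holds with $(a,b,c,e)=(1,2,3,4)$. ∎

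We call $b$ and $c$ *sensitive*, and $a$ and $e$ *quiet*. Let $G_0$ be the identity on one bit, and let $G_h$ be $S$ applied to four copies of $G_{h-1}$ on disjoint inputs. Then $G_h$ is a balanced function of $4^h$ bits.

**Lemma 5.2.** *At every input $w$ of $G_h$ the following hold.*

*(a) There are $3^h$ disjoint sets of coordinates, called blocks, such that flipping any one of them changes $G_h$.*

*(b) For every $R\ge1$ there is a set of at most $R^2(5/2)^h$ coordinates, called critical, such that flipping at most $R$ non-critical coordinates does not change $G_h$.*

*Proof.* View $G_h$ as a tree of $S$ gates evaluated at $w$.

For (a) we use induction on $h$, the case $h=0$ being trivial. The two sensitive children of the root supply $2\cdot3^{h-1}$ blocks. Joining the $i$th block of one quiet child with the $i$th block of the other supplies $3^{h-1}$ more.

For (b), let $\omega(q)$ be the number of steps to a quiet child on the path from the root to the leaf $q$. We claim that if flipping a set $B$ of leaves changes the root, then
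$$\sum_{q\in B}2^{-\omega(q)}\ge1.\tag{3}$$
This is clear for $h=0$. If the root changes, then a sensitive child changes or both quiet children do. By induction, the leaves of $B$ below a changed sensitive child contribute at least $1$. Those below a changed quiet child contribute at least $1/2$. This proves (3).

Call $q$ critical if $2^{\omega(q)}\le R$. A set of at most $R$ non-critical leaves violates (3), so flipping it does not change the root. Finally,
$$\sum_q4^{-\omega(q)}=\Big(2+\frac24\Big)^h=\Big(\frac52\Big)^h,$$
and every critical leaf contributes at least $R^{-2}$ to this sum. ∎

This already gives the simplest case of our construction.

**Lemma 5.3.** *For $k=3$, the function $G_3$ has a 1-safe layout at every input.*

*Proof.* Name the children of the root $a,b,c,e$ as in Claim 5.1. Let $Q$ be the set of eight leaves with $\omega(q)=0$. Four of them lie below $b$ and four below $c$. Flipping any one of them changes the child above it.

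Each leaf of $Q$ has two guarded slots, so there are eight guarded slots below $b$. The child $a$ computes $G_2$ and so has nine blocks. Assign a different one of these blocks to each of the eight slots. Do the same for the slots below $c$, using the blocks of $e$. Now apply Lemma 3.3.

The vector of a guarded slot flips the children $\{a,b\}$ or $\{c,e\}$, which preserves the root. Every other vector flips one leaf with $\omega(q)\ge1$, which preserves the root by (3). ∎

## 6 Many Errors, and Putting It All Together

To tolerate $R$ errors we take a majority of copies of $G_h$. Choose the least $h$ with
$$(6/5)^h\ge7kR^3.$$
Let $p$ be a prime in $[3^h,2\cdot3^h]$, and put $L=4Rp+2R+1$. Note that $p\ge2R$ and $L\le7Rp$. Define
$$F=\mathrm{Maj}_L(G_h,\dots,G_h),$$
with the copies on disjoint inputs, so that $t=4^hL$. The function $F$ is balanced, because $L$ is odd and $G_h$ is balanced. Since $h=O(\log(kR))$, we have $d=tk(k-1)=(kR)^{O(1)}$.

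**Proposition 6.1.** *The function $F$ has an $R$-safe layout at every $z\in\mathbb F_2^t$.*

*Proof.* Call a copy of $G_h$ a *winner* if its value at $z$ equals $F(z)$, and a *loser* otherwise.

Suppose first that there are fewer than $2Rp$ losers. Apply Lemma 3.3 with $Q=\emptyset$. Every vector is then a unit vector, so $R$ errors change at most $R$ copies. Afterwards fewer than $2Rp+R<L/2$ copies disagree with $F(z)$. Hence the layout is safe.

Now suppose that there are at least $2Rp$ losers. Identify $2Rp$ of them with the points of the grid $\{1,\dots,2R\}\times\mathbb Z_p$. Number the blocks of each of these copies $1,\dots,3^h$, using Lemma 5.2(a).

Let $Q$ be the set of critical coordinates of the winners. The number of guarded slots is at most
$$(k-1)\,L\,R^2(5/2)^h\ \le\ 7kR^3(5/2)^h\,p\ \le\ 3^hp.$$
We can therefore give each guarded slot $E$ its own pair $(\alpha,\beta)\in\mathbb Z_p\times\{1,\dots,3^h\}$. The *line* of $E$ is the set of $2R$ losers
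$$\{(j,\ \alpha+\beta j):1\le j\le2R\}.$$
Let $H(E)$ be the union of block number $\beta$ over the copies on this line.

Two slots with the same $\beta$ have disjoint lines, and two slots with different $\beta$ use different blocks. So the sets $H(E)$ are pairwise disjoint. They lie in losers, so they avoid $Q$. Moreover, the lines of two different slots share at most one copy, because $p$ is prime and $p\ge\max(2R,3^h)$.

Take the layout given by Lemma 3.3, and let $U$ be a set of at most $R$ slots. We consider the effect of adding their vectors to $z$.

*Case 1: $U$ contains no guarded slot.* Each winner has at most $R$ coordinates flipped, and none of them is critical. Every winner keeps its value, so the majority is unchanged.

*Case 2: $U$ contains a guarded slot $E$.* The vector of any slot touches at most one winner, so at most $R$ winners change.

The vector of every other slot in $U$ touches at most one copy on the line of $E$. So in at least $2R-(R-1)=R+1$ copies on that line, the flipped coordinates form exactly one block. These losers all change their value to $F(z)$. The number of copies that agree with $F(z)$ thus increases, and again the majority is unchanged. ∎

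### Proofs of Theorem 1.1, Theorem 1.2, Corollary 1.3 and Theorem 1.4

*Proof of Theorem 1.1.* Combine Propositions 4.1 and 6.1. For $k=3$ and $R=1$ we may use Lemma 5.3 in place of Proposition 6.1, which gives $d=64\cdot6=384$. ∎

*Proof of Theorem 1.2.* Take $P$ from Theorem 1.1 with $R=\lceil2s/\delta\rceil$. Let $m=\lceil n^{s'}\rceil$ and $\theta=(s-s')/3$. Then $\tau=O(n^{-s})=o(n^{-\theta})$.

Suppose that a circuit family has advantage more than $n^{-\theta}$ for infinitely many $n$. Composing it with the reduction gives a randomized test on $Cm$ samples. For infinitely many $n$, this test distinguishes $\mathcal X_{x,\eta}$, with $x$ uniform, from $\mathcal U_k$ with advantage at least $n^{-\theta}/2$.

We amplify this advantage. Split the $\lceil n^s\rceil$ samples of the assumption into $\Omega(n^{3\theta})$ batches of size $Cm$. For each batch choose an independent uniform $x'\in\mathbb F_2^n$, and add $x'_{i_1}+\dots+x'_{i_k}$ to the label of each tuple $(i_1,\dots,i_k)$. In the planted case, the batches become independent instances with independent uniform secrets. In the null case their distribution does not change.

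Run the test on every batch. Compare the fraction of acceptances with the midpoint of the two acceptance probabilities, which we hardwire to sufficient precision. By Hoeffding's inequality, this errs with probability $\exp(-\Omega(n^{\theta}))$. Fixing the coins gives a polynomial-size circuit that contradicts $\mathrm{LPN}(k,s,\delta)$. ∎

For Corollary 1.3 we use the following theorem. An *ensemble* is an efficiently samplable distribution over functions, and the distinguisher is given the description of the sampled function.

**Theorem 6.2** (Applebaum and Kachlon [6]). *For all constants $d$, $\theta>0$ and $c_0,c>1$ there is a constant $d'$ with the following property. Any ensemble of $d$-local generators that stretches $n$ bits to $n^{c_0}$ bits with distinguishing advantage at most $n^{-\theta}$ can be converted into an ensemble of $d'$-local generators that stretches $n$ bits to $n^{c}$ bits with negligible advantage.*

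*Proof of Corollary 1.3.* Fix $s'\in(1,s)$ and let $m=\lceil n^{s'}\rceil$. Sample independent uniform tuples $I_1,\dots,I_m\in[n]^{(d)}$ and map $x$ to $(P(x_{I_1}),\dots,P(x_{I_m}))$. By Theorem 1.2, this ensemble satisfies the hypothesis of Theorem 6.2. ∎

*Proof of Theorem 1.4.* Take $P$ from Theorem 1.2. Let $n=dN$, and split a uniform $x\in\mathbb F_2^n$ into parts $x^1,\dots,x^d$ of length $N$. Define
$$T_{i_1,\dots,i_d}=(-1)^{P(x^1_{i_1},\dots,x^d_{i_d})}.$$

The Fourier expansion of $(-1)^P$ has at most $2^d$ terms, with coefficients in $[-1,1]$. Each term gives a rank-one tensor whose $j$th factor is either $(-1)^{x^j}$ or the all-ones vector. This proves (a).

There are at most $2^{dN}$ candidates for $T$. A candidate with error more than $\gamma$ agrees with $m$ random entries with probability at most $e^{-\gamma m/2}$. A union bound proves (b).

For (c), choose $s''$ with $\max(1,s')<s''<s$. We build a distinguisher for $\lceil n^{s''}\rceil$ samples. Keep the samples whose $j$th variable lies in the $j$th part for every $j$, and convert their labels to signs. Each sample is kept with probability at least $d^{-d}$. So with probability $1-o(1)$ we keep at least $N^{s'}+1$ samples, and their locations are independent and uniform.

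Set aside one kept sample $(I,b)$ and run the prediction algorithm on $N^{s'}$ of the others. Clip its output $X$ to $[-1,1]$, which cannot increase the error. Accept with probability $(1+bX_I)/2$.

Under $\mathcal U_d$ we accept with probability $1/2$. Under $\mathcal P_x$ we have $b=T_I$ and $|X_I-T_I|=1-bX_I$, so we accept with probability $1-\mathbb E[\mathrm{err}(X)]/2$. Both statements hold up to the $o(1)$ chance of keeping too few samples. Theorem 1.2 now gives $\mathbb E[\mathrm{err}(X)]\ge1-o(1)$. ∎

## Conclusions

We have shown that the hardness of random XOR with inverse-polynomial noise implies the hardness of a noiseless local function on uniformly random tuples. The result has three limitations, and each suggests a question.

First, the order of our tensors is a large constant. We do not obtain the threshold $n^{3/2}$ for exact third-order tensors, or $n^{d/2}$ at order $d$. Each output consumes several equations, and most of their variables occupy separate modes.

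Second, our reduction needs inverse-polynomial noise to produce polynomially many exact samples at constant arity. We do not know whether constant noise, or Conjecture 1 of [10] itself, yields generators in $\mathrm{NC}^0$ with polynomial stretch.

Third, our predicate is designed for the proof, and the constant $C$ is enormous. It would be valuable to prove a similar reduction for the XOR-majority predicates of [7], which are among the standard candidates.
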